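# Resilient Distributed Parameter Estimation under Gaussian Noise: The Cost of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately an individual sensor can estimate a vector parameter in a strongly $r$-robust directed network of $n$ sensors. Measurements carry independent Gaussian noise, and each normal sensor has at most $f$ faulty in-neighbors. The faulty set is fixed, and the attacker knows all measurements. For fixed $f$ and dimension, the optimal mean-square error in the worst network exceeds that of one excited sensor by a factor $\Theta(\log n)$ when $2f+1\le r\le 4f$. This range includes the condition $r=3f+1$ of Yan, Li and Ishii. The factor drops to $\Theta(\log\log n)$ when $4f+1\le r\le5f$. No fixed $r$ makes it bounded: for $r\le(j+3)f$, it is at least of the order of the $j$-fold iterated logarithm of $n$. The lower bounds hold for all deterministic estimators, even with known topology and unlimited communication. The estimator attaining $\log\log n$ uses the topology and is not computationally efficient.

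## I. Introduction

Estimating a common parameter from measurements scattered over a network is a basic task in identification and adaptive control. Usually only some sensors are excited well enough to identify the parameter. The others depend on what is relayed to them, and a faulty relay can mislead everything downstream.

Mean-subsequence reduced (MSR) algorithms counter such faults by discarding extreme values [2]. Yan, Li and Ishii [1] combined this idea with dynamic regressor extension and mixing (DREM) [3]. They allow $f$ faulty sensors in every normal sensor's in-neighborhood, and require the graph to be strongly $(3f+1)$-robust [4] with respect to the persistently excited sensors. With noise-free data, their estimates converge exponentially in networks of any size. They leave stochastic noise as future work. For relaying an exactly known value, robustness $2f+1$ is already sufficient [5].

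Noise has been treated for distributed DREM without faults [6], for attacks on measurements only [7], and for a bounded total number of Byzantine agents [8]. These works give guarantees for particular algorithms. We know of no earlier lower bound on an individual sensor's error that grows with the size of a strongly robust network.

In this paper, we show that such growth is unavoidable under the local attack model of [1]. Let $d$ be the dimension and $s^2$ the variance per coordinate that an excited sensor achieves alone. For fixed $f\ge1$, and an attacker who knows the measurements, the optimal worst-case mean-square error is as follows.

| Robustness | Error at an individual sensor |
|---|---|
| $2f+1\le r\le4f$ | $\Theta\big(s^2(d+\log n)\big)$ |
| $4f+1\le r\le5f$ | $\Theta\big(s^2(d+\log\log n)\big)$ |
| $5f<r\le(j+3)f$, $j$ fixed | $\Omega\big(s^2(d+\log^{(j)}n)\big)$ and $O\big(s^2(d+\log\log n)\big)$ |

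Here $\log^{(j)}$ is the $j$-fold iterated logarithm. Thus no extension of [1] to this noise and attack model can avoid the term $\log n$ under its graph condition, and $4f+1$ is exactly the robustness needed to improve on it. The growth does not come from taking the largest realized error over many sensors. It occurs at one sensor named in advance.

Sections II and III give the preliminaries and the problem formulation. Section IV proves the bounds, Section V works out an example, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph, and let $\mathcal N_i^+$ be the set of in-neighbors of $i$. Write $[m]=\{1,\dots,m\}$. Let $L_j$ be the $j$-fold iterate of $x\mapsto\max\{1,\ln x\}$.

**Definition 1 ([4]).** The graph $\mathcal G$ is *strongly $r$-robust* w.r.t. a nonempty set $\mathcal S\subseteq\mathcal V$ if every nonempty $\mathcal S'\subseteq\mathcal V\setminus\mathcal S$ contains a sensor with at least $r$ in-neighbors outside $\mathcal S'$.

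Applying the definition repeatedly, we can order the sensors with $\mathcal S$ first, so that each $i\notin\mathcal S$ has $r$ earlier in-neighbors. We fix $r$ of them and call them the *parents* of $i$.

A *$p$-cover* of a set family $\mathcal U$ is a family $\mathcal C$ such that every member of $\mathcal U$ contains a member of $\mathcal C$, and $\sum_{I\in\mathcal C}p^{|I|}\le1/2$. In particular, $\varnothing\notin\mathcal C$. We use the Park–Pham theorem in the case where the threshold is at least $1/2$.

**Lemma 1 ([9]).** There is an absolute constant $\kappa\ge1$ with the following property. Let $|X|\le n$ with $n\ge3$. If a nonempty upward-closed family of subsets of $X$ contains at most half of all subsets, then it has a $p$-cover with $p=1/(\kappa\ln n)$.

We also need regular graphs without short cycles.

**Lemma 2.** For $D,q\ge3$, there is a $D$-regular bipartite graph with sides $\{0\}\times[M]$ and $\{1\}\times[M]$, where $M\le4D^q$, such that:

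1. every cycle has at least $q$ vertices;
2. no edge joins $(0,u)$ to $(1,u)$;
3. the edges are colored by $[D]$, and each color is a perfect matching.

*Proof.* Erdős and Sachs [10] give a simple $D$-regular graph of girth at least $q$ on at most $4D^q$ vertices. Take its bipartite double cover and apply König's edge-coloring theorem. ∎

## III. Problem Formulation

Each sensor $i$ holds a record of measurements
$$y_i(k)=\theta'\phi_i(k)+v_i(k),\qquad k=1,\dots,t. \tag{1}$$
The parameter $\theta\in\mathbb R^d$ is unknown, the regressors are deterministic, and the noises $v_i(k)$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. Fix a positive integer $\tau$ and put $s^2=\sigma^2/\tau$.

**Assumption 1.** There is a set $\mathcal S$ of *excited* sensors such that $\mathcal G$ is strongly $r$-robust w.r.t. $\mathcal S$, and
$$\sum_{k=1}^t\phi_i(k)\phi_i(k)'\succeq\tau I,\qquad i\in\mathcal S. \tag{2}$$

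The local least-squares estimates $\bar\theta_i$, $i\in\mathcal S$, are then independent Gaussian vectors with mean $\theta$ and covariance at most $s^2I$.

For $\|\phi_i(k)\|\le1$, the excitation condition of [1] gives (2) with $\tau$ growing linearly in $t$. Indeed, let $\Phi_i(k)$ be the DREM matrix of $d$ consecutive regressors, and let $\delta_i(k)$ be its determinant. The arithmetic–geometric mean inequality gives $\Phi_i(k)'\Phi_i(k)\succeq\delta_i(k)^2I/\mathrm e$, and each regressor occurs in at most $d$ of these matrices.

### A. Attack model

**Assumption 2.** The faulty set $\mathcal F$ is fixed and *$f$-local*, meaning that $|\mathcal F\cap\mathcal N_i^+|\le f$ for every $i\notin\mathcal F$. Faulty sensors send arbitrary messages, which may depend on $\theta$ and on all the records (1).

### B. Resilient parameter estimation

An *estimator* is any deterministic protocol with finitely many synchronous rounds, after which each normal sensor $i$ outputs $\hat\theta_i$. It may use the graph, $\mathcal S$, the regressors and $\sigma$. Messages, memory and computation are unrestricted.

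A recursive scheme such as that of [1], stopped at time $t$, is a special case. For such a scheme, Assumption 2 allows the attacker to know later samples as well.

**Definition 2.** The *risk* of an estimator is
$$\sup_{\theta,\ \mathcal F,\ i\notin\mathcal F}\ \mathbb E\Big[\sup_{\text{faulty messages}}\|\hat\theta_i-\theta\|^2\Big].$$
We denote by $\mathcal M(n,r)$ the supremum, over all instances with at most $n$ sensors that satisfy Assumption 1, of the infimum of the risk over estimators.

The expectation is an outer expectation, so estimators need not be measurable. Notice that both $i$ and $\mathcal F$ are chosen before the noise is drawn.

## IV. Main Results

We first describe an estimator and bound its risk. We then construct networks in which two distant parameter values produce identical messages at one sensor.

### A. Description of the resilient algorithm

Let $r\ge2f+1$. Define upward-closed families $\mathcal U_i$ of subsets of $\mathcal S$ along the ordering of Section II:

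- For $i\in\mathcal S$, a set belongs to $\mathcal U_i$ if it contains $i$.
- For $i\notin\mathcal S$, a set belongs to $\mathcal U_i$ if it belongs to $\mathcal U_m$ for at least $r-2f$ parents $m$ of $i$.

**Lemma 3.** Let $|\mathcal V|\le n$ with $n\ge3$. Each $\mathcal U_i$ has a $p$-cover $\mathcal C_i$ with $p=1/(2n)$. If $r\ge4f+1$, one can take $p=1/(\kappa\ln n)$.

*Proof.* By induction, $\mathcal S\in\mathcal U_i$ and $\varnothing\notin\mathcal U_i$. The singletons therefore give the first cover.

If $r\ge4f+1$, any two sets of $r-2f$ parents share a parent. By induction, any two members of $\mathcal U_i$ intersect. Hence $\mathcal U_i$ never contains both a set and its complement, and Lemma 1 applies. ∎

**Algorithm 1.**

1. The *view* of $i\in\mathcal S$ is $\bar\theta_i$. The view of $i\notin\mathcal S$ is the list of messages from its parents. In the fixed order, each sensor transmits its view.
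2. Sensor $i$ calls $z\in(\mathbb R^d)^{\mathcal S}$ *feasible* if its view can arise from local estimates $z$ under some attack by an $f$-local set not containing $i$.
3. It chooses a feasible $z$ and a vector $\vartheta$ whose score
$$\max_{I\in\mathcal C_i}\Big\|\frac1{|I|}\sum_{m\in I}z_m-\vartheta\Big\|$$
is within $s$ of the infimum. It outputs $\hat\theta_i=\vartheta$.

### B. Error analysis

**Lemma 4.** If the $\mathcal C_i$ are $p$-covers, Algorithm 1 has risk at most $s^2\big(16d+32\ln(1/p)+18\big)$.

*Proof.* Consider two executions in which $i$ is normal and has the same view. We claim that the set of excited sensors whose local estimates agree belongs to $\mathcal U_i$. This is clear for $i\in\mathcal S$. Otherwise, at least $r-2f$ parents are normal in both executions. Each of them has the same view in both, so the claim follows by induction.

The chosen $z$ therefore agrees with the true local estimates on some $I\in\mathcal C_i$. Let $Z$ be the score of the true local estimates and the true parameter. Comparing $\hat\theta_i$ and $\theta$ with the common average over $I$ gives, under every attack,
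$$\|\hat\theta_i-\theta\|\le2Z+s.$$

The average over $I$ has covariance at most $s^2/|I|$ times the identity. Gaussian concentration and a union bound give, for $y\ge0$,
$$\Pr\Big\{Z>s\sqrt d+s\sqrt{2\ln(1/p)+2y}\Big\}\le\sum_{I\in\mathcal C_i}(p\,\mathrm e^{-y})^{|I|}\le\tfrac12\mathrm e^{-y}.$$
Thus $\mathbb EZ^2\le2s^2(d+2\ln(1/p)+1)$. Finally, $(2Z+s)^2\le8Z^2+2s^2$. ∎

### C. Agreement between Gaussian records

Fix $\beta\ge1$. In any dimension $w$, write $P_0=N(0,I)$ and $P_1=N(\beta\mathbf 1,I)$. Each of the two likelihood ratios has second moment $\chi=\mathrm e^{w\beta^2}$. By the Cauchy–Schwarz inequality,
$$P_{1-b}(Z)\ge P_b(Z)^2/\chi \tag{3}$$
for Borel sets $Z\subseteq\mathbb R^w$ and $b\in\{0,1\}$.

We will need likely samples from $P_0$ and $P_1$ that agree somewhere in each of very many blocks. A small failure probability per block would be too costly, so we use a property that passes to products without loss.

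**Definition 3.** Let $\sim$ be a relation on $\mathbb R^w$. Borel sets $A_0,A_1$ are *unrelated* if no $x\in A_0$ and $x'\in A_1$ satisfy $x\sim x'$. For $K\ge1$, the relation is *$K$-expanding* if all unrelated sets, with $a_b=P_b(A_b)$, satisfy
$$a_0^{1/K}+a_1\le1,\qquad a_0+a_1^{1/K}\le1.$$

These inequalities imply $a_0+a_1\le1$. The relation containing all pairs is $K$-expanding for every $K$.

**Lemma 5.** A product of $K$-expanding relations is $K$-expanding.

*Proof.* It suffices to treat two factors. Let $A_0,A_1$ be unrelated, and let $\psi_b(z)$ be the $P_b$-measure of the section of $A_b$ with first component $z$. If $z\sim z'$, the corresponding sections are unrelated, so $\psi_0(z)^{1/K}\le1-\psi_1(z')$.

For each $y$, the sets $\{\psi_0^{1/K}>y\}$ and $\{1-\psi_1\le y\}$ are therefore unrelated in the first factor. Minkowski's integral inequality gives
$$a_0^{1/K}=\|\psi_0^{1/K}\|_{L^K(P_0)}\le\int_0^1P_0(\psi_0^{1/K}>y)^{1/K}dy\le\int_0^1P_1(1-\psi_1>y)\,dy=1-a_1.$$
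The other inequality is symmetric. ∎

**Lemma 6.** Let $\sim$ be reflexive and $K$-expanding on $\mathbb R^w$, where $K\ge8$ is an integer. Let $D\ge(4\chi)^{5K}$. Relate two elements of $(\mathbb R^w)^D$ when all corresponding blocks are related by $\sim$ and at least one pair of corresponding blocks is equal. This relation is reflexive and $K/4$-expanding.

*Proof.* Reflexivity is clear. Let $A_0,A_1$ be unrelated, and let $\psi_{b,m}(z)$ be the $P_b$-measure of the section of $A_b$ whose $m$-th block equals $z$. Sections with the same $m$ and $z$ are unrelated for the product relation. By Lemma 5,
$$\psi_{0,m}(z)^{1/K}+\psi_{1,m}(z)\le1, \tag{4}$$
and likewise with $0$ and $1$ exchanged. Put $c=4/K$ and $\eta=(4\chi)^{-K}$. By symmetry, it suffices to show $a_0^c+a_1\le1$.

*Case 1: $a_0\le\eta$.* For $m\in[K]$, let $Z_m=\{\psi_{0,m}\ge a_0/(2K)\}$. The part of $A_0$ whose $m$-th block lies outside $Z_m$ has measure at most $a_0/(2K)$. Hence $\prod_{m\le K}P_0(Z_m)\ge a_0/2$, and some $m$ has $P_0(Z_m)\ge(a_0/2)^{1/K}$. Integrating (4) against $P_1$ and using (3),
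$$1-a_1\ge\Big(\frac{a_0}{2K}\Big)^{1/K}\frac{(a_0/2)^{2/K}}\chi\ge\frac{a_0^{3/K}}{4\chi}\ge a_0^c.$$

*Case 2: $a_1\le\eta$.* Case 1 with the roles exchanged gives $1-a_0\ge a_1^c$. Also $a_1^{1-c}\le2^{-K}\le c$. By concavity,
$$1-a_0^c\ge c(1-a_0)\ge ca_1^c\ge a_1.$$

*Case 3: $a_0,a_1>\eta$.* Put $\epsilon=\eta^2/(K+2)$. The functions $\psi_{b,m}-a_b$, $m\in[D]$, are the projections of $\mathbf 1_{A_b}-a_b$ onto mutually orthogonal subspaces of $L^2(P_b)$. Their variances thus sum to at most $1/4$. By Chebyshev's inequality, some $m$ satisfies
$$\sum_{b=0}^1P_b(\psi_{b,m}<a_b-\epsilon)\le\frac1{2D\epsilon^2}<\frac1{4\chi}.$$

The set $\{\psi_{0,m}\ge a_0-\epsilon\}$ has $P_0$-measure at least $1/2$, and so has $P_1$-measure at least $1/(4\chi)$. It therefore contains a point where $\psi_{1,m}\ge a_1-\epsilon$. At this point, (4) gives
$$a_0-\epsilon\le(1-a_1+\epsilon)^K\le(1-a_1)^K+K\epsilon.$$
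If $a_0^c>1-a_1$, then $(1-a_1)^K\le a_0(1-a_1)$. It follows that $a_0a_1\le(K+1)\epsilon<\eta^2$, a contradiction. ∎

### D. Construction of the network

Fix $j\ge1$ and put $q=j+3$. In this subsection, $C$ denotes constants that depend only on $j$ and $f$. Starting from $w_j=qf$, define for $l=j,\dots,1$
$$K_l=2\cdot4^{l-1},\qquad D_l=\big\lceil(4\mathrm e^{w_l\beta^2})^{5K_l}\big\rceil,\qquad w_{l-1}=D_lw_l\quad(l\ge2). \tag{5}$$
Let $B_l$ be the graph of Lemma 2 for $D_l$ and $q$, with sides of size $M_l$.

**Excited sensors.** The set $\mathcal S$ consists of one group of $qf$ sensors for each *address*
$$e=(e_1,\dots,e_j)\in[M_1]\times[D_2]\times\dots\times[D_j].$$
The $w_1$ sensors with a given $e_1$ form a *row*. A *prefix* is a tuple $(e_1,\dots,e_l)$ with $1\le l<j$, and it has $w_l$ sensors under it. A *pointer map* $\rho$ assigns an element of $[D_{l+1}]$ to each prefix of length $l$. Define
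$$Y(u,u',\rho)=\{e:\ e_1\in\{u,u'\},\ \text{or } e_{l+1}=\rho(e_1,\dots,e_l)\text{ for some }1\le l<j\}.$$
For $j=1$ there are no prefixes, and $Y$ consists of two addresses.

**Lemma 7.** For $b=0,1$, let $A_b\subseteq[M_1]\times\mathbb R^{\mathcal S}$ be a Borel set of probability at least $3/4$ under $\mathrm{Uniform}\otimes P_b$. Then there are $(u,x)\in A_0$, $(u',x')\in A_1$ and a pointer map $\rho$ such that $(0,u)$ and $(1,u')$ are adjacent in $B_1$, and $x,x'$ agree on all groups in $Y(u,u',\rho)$.

*Proof.* Start with the relation containing all pairs on $\mathbb R^{w_j}$, and apply Lemma 6 with $D_j,\dots,D_2$. This gives a reflexive, $2$-expanding relation on rows. Under every prefix, two related rows have an equal sub-block, which we take as the value of $\rho$. It therefore suffices to find points with $u,u'$ adjacent that are equal in rows $u,u'$ and related in all other rows.

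Suppose there are none. Fix an edge $(u,u')$ and values $z,z'$ for rows $u,u'$. Consider the corresponding section of $A_0$ with first entry $u$, and that of $A_1$ with first entry $u'$. They are unrelated, so by Lemma 5 their measures sum to at most $1$.

Average this inequality over a uniform edge and independent $z\sim P_0$, $z'\sim P_1$. The first term becomes
$$\mathbb E_{\mathrm{Uniform}\otimes P_0}\Big[\mathbf 1_{A_0}(u,x)\,\frac1{D_1}\sum_{u'\text{ adjacent to }u}\frac{dP_1}{dP_0}(x_{u'})\Big].$$
The averaged likelihood ratio has mean $1$ and variance at most $\mathrm e^{w_1\beta^2}/D_1<1/16$. The term thus exceeds $3/4-1/4=1/2$. The same holds for the second term, a contradiction. ∎

The map $\rho$ depends on the data, whereas the faulty set must not. We resolve this by splitting $\rho$ into two shares, one for each parameter value.

**Scenarios.** A *scenario* is a triple $h=(b,u,g)$. Here $b\in\{0,1\}$, $u\in[M_1]$, and the *share* $g$ assigns an element of $[M_{l+1}]$ to each prefix of length $l$. Scenarios $h=(0,u,g)$ and $h'=(1,u',g')$ are *compatible* if:

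- $(0,u)$ and $(1,u')$ are adjacent in $B_1$;
- for each prefix $\pi$ of length $l$, the vertices $(0,g(\pi))$ and $(1,g'(\pi))$ are adjacent in $B_{l+1}$.

In that case, let $\rho(\pi)$ be the color of the latter edge, and write $Y(h,h')=Y(u,u',\rho)$. Each color is a perfect matching, so every pointer map $\rho$ determines a bijection $g\mapsto g'$ between the shares that produce it.

**Lemma 8.** There is a rooted tree of depth at most $Cw_1\beta^2$, in which every internal vertex has $q$ children, with a set $H_v$ of scenarios at each vertex and an address $e(v)$ at each leaf, such that:

1. The root carries all scenarios. Each child of $v$ carries a subset of $H_v$, and each member of $H_v$ is absent from at most one child.
2. At a leaf $v$, we have $e(v)\in Y(h,h')$ for all compatible $h,h'\in H_v$.

*Proof.* *A reduction step.* Suppose a labeling takes $m$ values on $H_v$. Split these values into $q$ parts as evenly as possible, and let each child discard the scenarios of a different part. This respects property 1. The number $m'$ of values left at a child satisfies
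$$m'-(q-1)\le(1-1/q)\big(m-(q-1)\big).$$
After $\lceil q\ln m\rceil$ levels, at most $q-1$ values remain at each vertex.

*The tree.* Along every branch, we perform $j$ such reductions. The first uses the label $(b,u)$. Let $\Pi_1$ be the set of rows $u$ that survive it.

For $1\le l<j$, reduction $l+1$ uses the previous label together with the restriction of $g$ to $\Pi_l$. Afterwards, let $\Pi_{l+1}$ consist of all $(\pi,a)$ such that $\pi\in\Pi_l$ and $a$ is the color of an edge of $B_{l+1}$ between the vertices $(b,g(\pi))$ of two surviving scenarios.

We have $|\Pi_l|\le q^{2l}$. The first reduction starts with $2M_1$ values, and reduction $l+1$ starts with at most $qM_{l+1}^{|\Pi_l|}$. Since $\ln M_l\le Cw_1\beta^2$ for every $l$, the depth bound follows.

*The address at a leaf.* The last label divides $H_v$ into at most $q-1$ classes. Join two classes by a *link* if they contain a compatible pair. We choose $e_1,e_2,\dots$ in turn. A link is *settled* once the chosen entries ensure $e\in Y(h,h')$ for all its compatible pairs. A class is *active* if it has an unsettled link. As soon as no class is active, we complete $e$ arbitrarily.

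Map each class to its vertex $(b,u)$ in $B_1$. The images of the links span at most $q-1$ vertices, so they form a forest. Choose a vertex of degree one, and let $e_1\in\Pi_1$ be the row of its neighbor. This settles every link of every class mapped to either vertex. At most $q-3=j$ classes remain active.

Now suppose that $\pi=(e_1,\dots,e_l)\in\Pi_l$ has been chosen, with $l<j$. The vertex $(b,g(\pi))$ of $B_{l+1}$ is constant on each class. The images of the unsettled links again form a forest. Choose a vertex of degree one, and let $e_{l+1}$ be the color of its edge. Then $(\pi,e_{l+1})\in\Pi_{l+1}$, and all classes mapped to that vertex become inactive.

After $j-1$ such steps, at most one class is active. An unsettled link needs two active classes, so all links are settled. ∎

**Relay sensors.** Replace each vertex of the tree by a cluster of $f$ sensors. A sensor in an internal cluster hears all sensors in its $q$ child clusters. A sensor in a leaf cluster $v$ hears the group with address $e(v)$. There are no other edges.

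This network is strongly $qf$-robust w.r.t. $\mathcal S$, because a deepest sensor of any set of relays has all its $qf$ in-neighbors outside that set. It has at most $\exp(Cw_1\beta^2)$ sensors. By (5), $w_{l-1}\beta^2\le\exp(Cw_l\beta^2)$. Hence, for some $C_0=C_0(j,f)>1$,
$$|\mathcal V|\le\exp^{(j)}(C_0\beta^2), \tag{6}$$
where $\exp^{(j)}$ is the $j$-fold iterated exponential.

**Faulty sets.** For a scenario $h$, let $\mathcal F(h)$ be the union of the clusters $c$ such that $c$ is a child of some $v$ with $h\in H_v\setminus H_c$. By property 1, this set is $f$-local. It contains no excited sensor and no sensor of the root cluster.

**Lemma 9.** Let $h,h'$ be compatible. Consider two collections of records that agree at all relays and on all groups in $Y(h,h')$. For any estimator, there are an attack by $\mathcal F(h)$ on the first and an attack by $\mathcal F(h')$ on the second under which each root sensor gives the same output.

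*Proof.* Call $v$ *common* if $h,h'\in H_v$. A common cluster is normal in both executions. Suppose a child $c$ of a common vertex carries exactly one of $h,h'$. In the execution where $c$ is faulty, let it send what it sends in the execution where it is normal. Let all other faulty clusters be silent. This is not circular, since no vertex in the subtree of such a child is common.

A common leaf receives the same messages in both executions, by property 2. At a common internal vertex, each child is common, or copies its other execution, or is silent in both. By induction from the leaves, every common cluster receives the same messages in both executions. The root is common. ∎

### E. The optimal error

We can now combine the preceding lemmas.

**Theorem 1.** Consider the model (1) under Assumptions 1 and 2, with $f\ge1$ and $n\ge3$.

(a) There is an absolute constant $C$ such that
$$\mathcal M(n,r)\le\begin{cases}Cs^2\big(d+L_1(n)\big),& r\ge2f+1,\\ Cs^2\big(d+L_2(n)\big),& r\ge4f+1.\end{cases}$$

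(b) For every $j\ge1$, there is $c=c(j,f)>0$ such that
$$\mathcal M(n,r)\ge c\,s^2\big(d+L_j(n)\big)\qquad\text{whenever } r\le(j+3)f.$$

For fixed $f$, the bounds match up to constant factors throughout $2f+1\le r\le5f$.

*Proof.* Part (a) follows from Lemmas 3 and 4.

For (b), use the network of Section IV-D. Give the relays zero regressors. Let the regressors of each excited sensor cycle $\tau$ times through the standard basis. Assumption 1 holds. Moreover, $\delta_i(k)^2=1$ on $\mathcal S$, so the excitation condition of [1] holds with a window of one step.

Take $\theta_0=0$ and $\theta_1=(\beta s,0,\dots,0)'$. For $i\in\mathcal S$, let $x_i$ be the first coordinate of $\bar\theta_i/s$. Under $\theta_b$, the vector $x$ has law $P_b$. The records are determined by $x$ and by a variable $\omega$ that collects the residuals, the other coordinates and the relays' records. This variable is independent of $x$ and has the same law under both parameters.

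Suppose an estimator has risk below $\beta^2s^2/64$, and fix a root sensor. For each $h=(b,u,g)$, choose a Borel function $W_h(x,\omega)$, with mean at most $\beta^2s^2/64$ under $\theta_b$, that bounds this sensor's squared error under all attacks by $\mathcal F(h)$.

Draw $u$ and $g$ uniformly and independently of the data. We can fix $\omega$ so that the conditional means of $W_h$ for $b=0$ and $b=1$ sum to at most $\beta^2s^2/32$.

Call $(h,x)$ *bad* if $W_h\ge\beta^2s^2/4$. For each $b$, this has probability at most $1/8$. Let $A_b$ be the set of $(u,x)$ for which fewer than half of the shares $g$ are bad. By Markov's inequality, $A_b$ has probability at least $3/4$.

Lemma 7 now gives $(u,x)\in A_0$, $(u',x')\in A_1$ and $\rho$. Since $\rho$ pairs the shares bijectively, some pair $g,g'$ is bad on neither side. The scenarios $(0,u,g)$ and $(1,u',g')$ are compatible, and the records agree as required in Lemma 9. One output is therefore at distance less than $\beta s/2$ from both $\theta_0$ and $\theta_1$, which is impossible.

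Every estimator thus has risk at least $\beta^2s^2/64$. If $L_j(n)\ge C_0$, take $\beta^2=L_j(n)/C_0$. By (6), the network has at most $n$ sensors, so
$$\mathcal M(n,r)\ge s^2L_j(n)/(64C_0).$$
Finally, the network with one excited sensor gives $\mathcal M(n,r)\ge s^2d$, because the Gaussian sample mean is minimax. This supplies the term $d$ and also covers the case $L_j(n)<C_0$. ∎

**Remark 1.** For fixed $d$ and $f$, a lightweight rule is optimal in order when $2f+1\le r\le4f$. Let each excited sensor send $\bar\theta_i$, and let every other sensor forward the coordinate-wise median of $2f+1$ parents. Each coordinate of a normal estimate stays within the range of the local estimates, so the risk is $O(ds^2\log n)$.

**Remark 2.** The growth is caused by the local attack model. By strong robustness and Menger's theorem, each $i\notin\mathcal S$ is reached from distinct excited sensors by $2f+1$ paths that meet only at $i$. If there are at most $f$ faults in total, the coordinate-wise median of the values relayed along these paths has risk at most $(2f+1)ds^2$, for every $n$.

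**Remark 3.** Several ingredients come from earlier work. The simulation in Lemma 9 is the standard argument for locally bounded faults [11]. The reduction step in Lemma 8 is the Baker–Pixley recursion [12], and its repeated use follows the conversion of protocols into threshold formulas in [13]. The pattern of a full row together with one element of every row is familiar from work on sunflowers and intersecting families [14], [15]. The shares are a form of two-party secret sharing. Lemmas 5 and 7 use the usual tensorization and second-moment methods.

## V. Numerical Example

The networks above are very large. For $f=d=1$ and $r=3$, the effect already appears in a ternary tree with excited leaves, under an attack that uses no actual measurement.

Take the two parameter values $0$ and $6s$. Every normal internal sensor has one uniformly chosen faulty child. That child sends the result of an independent simulation of its subtree under the other parameter value, including the same kind of random attack.

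Suppose that the two message laws of each child can be written as $\varepsilon Q_*+(1-\varepsilon)Q_b$ for $b=0,1$, with a common component $Q_*$. The two laws of the parent's input then share the following masses:

- $2\varepsilon(1-\varepsilon)^2$ from patterns containing one each of $Q_*,Q_0,Q_1$;
- $2\varepsilon^2(1-\varepsilon)$ from patterns containing $Q_*$ twice;
- $\varepsilon^3$ from the pattern containing $Q_*$ three times.

The common mass at height $m$ is therefore at least $\varepsilon_m$, where
$$\varepsilon_{m+1}=\varepsilon_m+\varepsilon_m(1-\varepsilon_m)^2,\qquad\varepsilon_0=\Pr\{|N(0,1)|\ge3\}.$$

| Height $m$ | 0 | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| $\varepsilon_m$ | 0.0027 | 0.0107 | 0.0415 | 0.147 | 0.395 | 0.654 |

By averaging, every estimator errs at the root by at least $3s$ with probability at least $\varepsilon_m/2$, for some parameter value and some fixed faulty set. At height 10 this probability exceeds $0.32$. For the local estimate of one excited sensor, it is $0.0027$.

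## VI. Conclusion

Under Gaussian noise and $f$-local attacks with knowledge of the measurements, no fixed robustness level guarantees an accuracy that is independent of the network size. For fixed $f$ and $d$, the optimal loss is of order $\log n$ under the $(3f+1)$-robustness condition of [1], and it first falls to order $\log\log n$ at robustness $4f+1$.

Three questions remain open. We have not determined the exact order for $r>5f$. We do not know whether an efficient estimator attains $\log\log n$. We also do not know whether the lower bounds for $r>3f$ persist when messages are exchanged during sampling and the attacker sees only past data.
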